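# Quadratic Interaction Models and Score Matching for Read Counts: A Tight Computational Gap unless NP = RP

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequencing observes a composition with $m$ parts only through $D$ multinomial reads, so most counts are zero when $\lambda=D/m$ is small. We determine what these zeros cost when the goal is to recover the graph of the quadratic ($a=b=1$) power interaction model of Yu, Drton and Shojaie. We assume bounds on the degree, the parameters and the eighth moments, a dimension $m$ that is large relative to these bounds, and interactions of size at least $\kappa$. Up to factors polynomial in the bounds, in $\log(m/\kappa)$ and in the number $s$ of parts with nonzero parameters, the minimax sample size is $\kappa^{-2}\lambda^{-2}$ for $2\le D\le m$. For $D\ge4$, a polynomial-time form of score matching succeeds with $\kappa^{-2}\lambda^{-3}$ samples, with no dependence on $s$ and no incoherence condition. Our main theorem shows that the third power cannot be lowered. Unless NP = RP, no polynomial-time procedure saves a factor $m^{\epsilon}$ when $D\le m^{1-\epsilon}$, even if $s$ and all the bounds are at most $m^\epsilon$. This lower bound holds for constant or inverse-polynomial $\kappa$, and for every rational power $a=b\in(0,1]$.

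## 1 Introduction

Yu, Drton and Shojaie (2021) extended the simplex distributions of Aitchison (1985) to a family of $a$-$b$ power interaction models. They estimate the interaction matrix by generalized score matching (Hyvärinen, 2005, 2007), which avoids the normalizing constant. One motivation for positive powers is that microbiome data contain many zeros. Their theory, however, concerns exactly observed compositions, which almost surely contain none. Many zeros in real data arise because a sample has fewer reads than taxa. This raises two questions. How many samples do these zeros cost? And is anything lost by avoiding the normalizing constant?

Let $X$ be a composition with $m$ parts and put $W=mX$, so that the average abundance is one. For $a=b>0$, the model $P_\theta$ with parameter $\theta=(K,\eta)$, $K$ symmetric, has density

$$
\frac{e^{-H_\theta(w)}}{Z(\theta)},\qquad H_\theta(w)=\tfrac12 (w^a)^\top K w^a-\eta^\top w^a,\qquad w\succeq0,\quad \mathbf 1^\top w=m. \tag{1.1}
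$$

This is the model of Yu et al. with rescaled parameters. Its graph has an edge $\{j,k\}$, $j\ne k$, whenever $K_{jk}\neq0$. The case $a=1$ includes normal distributions truncated to the simplex, and $a=1/2$ is the square-root model of their data analysis. We observe $n$ independent count vectors

$$
N\mid W\sim\mathrm{Multinomial}(D,W/m),\qquad W\sim P_\theta, \tag{1.2}
$$

and write $\lambda=\min\{1,D/m\}$. At least a fraction $1-\lambda$ of the counts are zero.

We answer both questions for $a=1$. Suppose that edges have strength at least $\kappa\ge m^{-1/\epsilon}$ and that $4\le D\le m^{1-\epsilon}$. Suppose also that the degree, the parameter and moment bounds, and the number of parts with nonzero parameters are all at most $m^\epsilon$. Up to factors $m^{O(\epsilon)}$, the sample size for exact graph recovery is then

$$
\kappa^{-2}\Big(\frac mD\Big)^{2}\ \text{ with unlimited computation},\qquad
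\kappa^{-2}\Big(\frac mD\Big)^{3}\ \text{ in polynomial time}.
$$

The lower bound in the second statement assumes NP ≠ RP. Score matching attains the second rate. It therefore loses a factor $m/D$, and so does every other polynomial-time method.

Scealy and Wood (2023) combined score matching on the simplex with factorial moments of multinomial counts in fixed dimension. Our estimator builds on this idea. Zhang, Wang and Lin (2023) estimate a different network, the precision matrix of log-abundances, and Smedira et al. (2026) give finite-sample bounds for score matching with complete data. For incomplete data, Goel, Kane and Klivans (2019) learn Ising models from unbiased gradient estimates, and Givens, Liu and Reeve (2025) adapt score matching to missing entries.

The closest hardness results are due to Montanari (2015) and Bresler, Gamarnik and Shah (2014). They show that estimating a discrete model from its sufficient statistics alone is intractable. Jayakumar et al. (2026) show that for Ising models, moments of an order growing with the interaction strength restore tractability. These hardness results restrict the input of the algorithm and do not involve the sample size. In our theorem the algorithm sees all the data, and the bound on the sample size is matched by an estimator. As in the work of Zhang, Wainwright and Jordan (2014) on sparse regression, the complexity assumption is a worst-case one.

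**Outline of the Paper.** Section 2 derives estimating equations for counts. Section 3 defines the parameter classes and treats identifiability. Section 4 gives two estimators, and Section 5 states the main results. Section 6 discusses limitations, and Appendix A contains the proofs.

**Notation.** We write $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$ and $(x)_r=x(x-1)\cdots(x-r+1)$. For a polynomial $f$, $|f|_1$ is the sum of the absolute values of its coefficients. We set $w_0=W_0=1$ and identify an affine function $\ell(w)=\sum_{l=0}^m\ell_lw_l$ with its coefficients. Its *slopes* are $\ell_1,\dots,\ell_m$. We put $\|\theta\|=\max_j(|\eta_j|+\sum_k|K_{jk}|)$. The positive constants $c,C$ may change from line to line and are absolute unless stated otherwise. The power is $a=1$ except in Definition 1 and Theorem 7.

## 2 Generalized Score Matching for Read Counts

### 2.1 Estimating Equations

Define

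$$
g_j^\theta=(KW)_j-\eta_j,\qquad \bar g^\theta=\frac1m\sum_kW_kg_k^\theta,\qquad S_j^\theta=W_j(g_j^\theta-\bar g^\theta+1)-1 .
$$

We omit the superscript at the true parameter, under which all expectations are taken.

**Lemma 1 (Integration by parts).** *For continuously differentiable $f$ and $j\neq k$,*

$$
\mathbb E\big[W_jW_kf\,(g_j-g_k)-(\partial_j-\partial_k)(W_jW_kf)\,\big|\,W_{-\{j,k\}}\big]=0, \tag{2.1}
$$

$$
\mathbb E[fS_j]=\mathbb E\Big[W_j\Big(\partial_jf-\frac1m\sum_kW_k\partial_kf\Big)\Big]. \tag{2.2}
$$

For a candidate $\theta'$, let $r_j=g_j^{\theta'-\theta}$ and $\bar r=\bar g^{\theta'-\theta}$. Following Yu et al., we remove a coordinate $k$ and average the resulting losses over $k$. We use the polynomial weight $W_jW_k$ in place of their power of $\min\{W_j,W_k\}$. The population loss is then

$$
\mathcal L(\theta')=\frac1{4m^2}\sum_{j,k}\mathbb E\big[W_jW_k(r_j-r_k)^2\big]=\frac1{2m}\sum_j\mathbb E\big[W_j(r_j-\bar r)^2\big].
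$$

Since $\sum_jW_j(r_j-\bar r)=0$, its derivative in a direction $\vartheta$ is $m^{-1}\sum_{j\ge1,\,l\ge0}(g_j^\vartheta)_l\,\Psi_{jl}(\theta')$, where

$$
\Psi_{jl}(\theta')=\mathbb E\big[W_jW_l(r_j-\bar r)\big]
=\mathbb E\Big[W_lS_j^{\theta'}-\mathbb 1_{l\ge1}W_j\big(\mathbb 1_{j=l}-W_l/m\big)\Big]. \tag{2.3}
$$

The second equality is (2.2) with $f=W_l$. Thus $\Psi_{jl}(\theta')$ is the mean of a known polynomial of degree at most four.

### 2.2 Unbiased Estimation from Counts

For $f=\sum_\nu f_\nu W^\nu$ of degree at most $\min\{4,D\}$, set

$$
\hat f=\sum_\nu f_\nu\,\frac{m^{|\nu|}}{(D)_{|\nu|}}\prod_j(N_j)_{\nu_j}.
$$

**Lemma 2 (Variance).** *Suppose $\max_j\|W_j\|_8\le\gamma$. Then $\mathbb E\hat f=\mathbb Ef$. If $f$ is a monomial of degree $r$, then $\mathbb E\hat f^2\le C\gamma^8\lambda^{-r}$. If $D\ge4$ and $f$ is the last polynomial in (2.3), then*

$$
\mathbb E\hat f^2\le C\gamma^8(1+\|\theta'\|)^2\lambda^{-3}.
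$$

The quartic terms cost only $\lambda^{-4}/m\le\lambda^{-3}$, because we average over all $m$ removed coordinates.

All means below are estimated by the median of means. From $n_0\ge C\log(1/\delta)$ observations of variance $\sigma^2$, its error is at most $C\sigma\sqrt{\log(1/\delta)/n_0}$ with probability at least $1-\delta$ (Lugosi and Mendelson, 2019).

## 3 Power Interaction Models with Bounded Moments

**Definition 1.** Let $d\ge1$ and $\gamma\ge2$. The set $\overline\Theta(d,\gamma,s)$ consists of all $\theta$ with $\|\theta\|\le\gamma$, at most $d$ nonzero entries in each row of $K$, and at most $s$ nonzero rows in $[K,\eta]$. The subset $\Theta(d,\gamma,s)$ also requires $\max_j\|W_j\|_8\le\gamma$ under $P_\theta$. The further subset $\Theta(d,\gamma,s,\kappa)$ requires $|K_{jk}|\ge\kappa$ on every edge.

The choice $s=m$ lets all parts interact, and $K$ may be indefinite. The moment condition prevents a few parts from holding most of the mass. It holds automatically for competing, self-limiting species.

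**Lemma 3 (Competitive models).** *If $K$ has nonnegative entries, $\min_jK_{jj}\ge1/\gamma_0$ and $\|\theta\|\le\gamma_0$, then $\max_j\|W_j\|_8\le C\gamma_0^2$.*

Yu et al. single out $a=b=1$ as a case where identifiability can fail. Under sparsity, the only remaining ambiguity is the addition of a constant to all $\eta_j$. The next lemma makes this quantitative. From now on, $A\lesssim B$ means $A\le(d\gamma)^CB$.

**Lemma 4 (Identifiability).** *Let $\theta\in\Theta(d,\gamma,m)$, and let $Y$ be $W_j$ or $W_jW_k$.*

*(a) $\mathbb EW_j^{-1/2}\lesssim1$.*

*(b) Every function $f$ of $W$ satisfies $\|f\|_2\lesssim(\mathbb E[Yf^2])^{1/18}\|f\|_4^{8/9}$.*

*(c) Every affine $\ell$ satisfies $\max_{l\ge1}|\ell_l|\lesssim\|\ell\|_2+|\ell|_1/m$.*

*(d) If $m\ge(d\gamma)^C$ and $\ell$ has at most $4d$ nonzero slopes, then $|\ell|_1^2\lesssim\mathbb E[Y\ell^2]$.*

## 4 Estimation from Read Counts

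### 4.1 Score Matching in Stages

Lemma 2 controls the quartic terms at a fixed $\theta'$, but not uniformly in $\theta'$. We therefore use few gradient evaluations, each on a fresh batch of samples. The method combines Frank–Wolfe steps (Jaggi, 2013) with shrinking $\ell_1$-balls (Agarwal, Negahban and Wainwright, 2012).

Let $\tau=(d\gamma)^{-C}$ for a large $C$, and let $T=\lceil1/\tau\rceil$. Start with $\theta^0=0$ and $R=\gamma$. In each stage, hats denote estimates computed to tolerance $\tau R/\gamma$. Besides $\Psi$, we estimate $M_{jlk}=\mathbb E[W_jW_lW_k]$ and $\mu=\mathbb EW$.

1. For $i=0,\dots,T-1$, let $\vartheta^i$ minimize $\sum_{j,l}(g_j^\vartheta)_l\hat\Psi_{jl}(\theta^i)$ subject to $\|\vartheta-\theta^0\|\le R$. Set $\theta^{i+1}=\theta^i+\frac2{i+2}(\vartheta^i-\theta^i)$.
2. For each $j$, let $h_j$ minimize $\max_{l\ge0}|\hat\Psi_{jl}(\theta^T)-\sum_{k\ge0}\ell_k\hat M_{jlk}|$ over affine $\ell$ with $|\ell|_1\le4R$. Set $g_j'=g_j^{\theta^T}-h_j$.
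3. Set $K^+_{jk}=\{(g_j')_k+(g_k')_j\}/2$ if this exceeds $R/(16d\gamma)$ in absolute value, and $K_{jk}^+=0$ otherwise. Set $\eta_j^+=(K^+\hat\mu)_j-g_j'(\hat\mu)$.

Then replace $(\theta^0,R)$ by $(\theta^+,R/2)$. Stop once $R\le\kappa/2$, and return the last $K^+$ as $\hat K$. All the minimizations are linear programs, so the procedure runs in polynomial time.

### 4.2 Surrogate Likelihood

Estimate $M_{jk}=\mathbb E[W_jW_k]$ and $\mu$, and shift $\hat\mu$ by a constant so that its entries sum to $m$. Define

$$
\check\theta\in\arg\min_{\theta'\in\overline\Theta(d,\gamma,s)}\Big\{\log Z(\theta')+\tfrac12\sum_{j,k}K'_{jk}\hat M_{jk}-\eta'^\top\hat\mu\Big\}. \tag{4.1}
$$

This estimator uses only pairs of reads, but it needs the normalizing constant.

## 5 Theoretical Properties

### 5.1 Recovery Guarantees

**Theorem 5 (Score matching).** *Let $a=1$, $D\ge4$, $m\ge(d\gamma)^C$, $\kappa\in(0,1]$ and $\theta\in\Theta(d,\gamma,m)$. If*

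$$
n\ge(d\gamma)^C\,\kappa^{-2}\lambda^{-3}\log(m/\kappa),
$$

*then with probability at least $1-1/m$ the support of $\hat K$ is contained in that of $K$, and $\max_j\sum_k|\hat K_{jk}-K_{jk}|\le\kappa/2$. In particular, the graph is recovered exactly on $\Theta(d,\gamma,m,\kappa)$.*

No irrepresentability or eigenvalue condition is needed. For $D\ge m$, the sample size is logarithmic in $m$.

**Theorem 6 (Minimax rate).** *Let $a=1$ and $D\ge2$.*

*(a) If $m\ge(d\gamma)^C$, $n\ge C\log m$ and $\theta\in\Theta(d,\gamma,s)$, then with probability at least $1-1/m$,*

$$
\|\check K-K\|_F^2\le(d\gamma)^C\,\frac{s\log m}{n\lambda^2}.
$$

*Hence, for $\kappa\le1$, thresholding $\check K$ at $\kappa/2$ recovers the graph on $\Theta(d,\gamma,s,\kappa)$ once $n\ge(d\gamma)^Cs\,\kappa^{-2}\lambda^{-2}\log m$.*

*(b) If $m,\gamma\ge C$, $s\ge2$, $\kappa\le c$ and $n\le c\,\kappa^{-2}\lambda^{-2}\log m$, then every procedure returns a wrong graph with probability at least $1/2$ for some $\theta\in\Theta(d,\gamma,s,\kappa)$.*

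### 5.2 The Computational Lower Bound

**Theorem 7 (Hardness).** *Fix $\epsilon\in(0,1)$ and a rational power $a\in(0,1]$. Let $D$, $\kappa$ and $n$ be functions of $m$, computable in time polynomial in $m$, such that*

$$
D\le m^{1-\epsilon},\qquad m^{-1/\epsilon}\le\kappa\le1,\qquad n\le m^{-\epsilon}\kappa^{-2}\lambda^{-3}.
$$

*Suppose a randomized algorithm, running in time polynomial in $m$, recovers the graph from $n$ count vectors with probability at least $2/3$, for all large $m$ and all $\theta\in\Theta(m^\epsilon,m^\epsilon,m^\epsilon,\kappa)$. Then NP = RP. If $D=2$, the conclusion holds for every polynomially bounded $n$.*

The proof builds a model with a visible mode that is easy to sample. A competing hidden mode exists only if a given formula is satisfiable. We give the algorithm reads drawn from the visible mode alone.

If the formula is unsatisfiable, these reads essentially come from the model, in which one designated edge is absent. If it is satisfiable, a second model gives a little weight to the hidden mode and has exactly the same first two moments as the visible mode. Matching these moments forces the designated edge to appear. Only third and higher moments separate the two laws, and they are too weakly observed at this sample size.

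Two earlier observations motivate this construction. Score matching is insensitive to the weights of separated modes (Koehler, Heckett and Risteski, 2023), and local estimators can learn from a single metastable state (Jayakumar et al., 2024).

**Corollary 8 (Tight gap).** *Let $a=1$, let $\epsilon>0$ be small, and let $D\ge4$ and $\kappa\le c$ be as in Theorem 7. Consider graph recovery with probability $2/3$ on $\Theta(m^\epsilon,m^\epsilon,m^\epsilon,\kappa)$. Up to factors $m^{C\epsilon}$, the required sample size is $\kappa^{-2}\lambda^{-2}$. Unless NP = RP, for polynomial-time procedures it is $\kappa^{-2}\lambda^{-3}$. The second statement also holds on $\Theta(m^\epsilon,m^\epsilon,m,\kappa)$.*

This follows directly from Theorems 5–7. Because $\kappa$ may be polynomially small, the gap persists at sample sizes far above the threshold for consistency.

## 6 Discussion

In the setting of Corollary 8, the total number of reads $nD$ must be of order $\kappa^{-2}m/\lambda$ statistically, and of order $\kappa^{-2}m/\lambda^2$ in polynomial time. A calculation based on information alone therefore understates the worst-case cost of shallow sequencing. The two rates meet when the depth reaches the number of parts.

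The powers of $d\gamma$ in our upper bounds are large, and we have not tried to optimize them. The hard instances have indefinite $K$, with degree and parameter size growing as a small power of $m$. We do not prove hardness for fixed $d$ and $\gamma$, or for positive semidefinite $K$. When $s=m$, Theorem 6 gives the exponent two for the average error, and the minimax exponent for exact recovery remains open. Our upper bounds require $a=1$. For the square-root model, Theorem 7 shows only that the polynomial-time exponent is at least three. The log-log models are not covered.

## A Proofs

### Proof of Lemma 1

Given the other coordinates, $(W_j,W_k)$ ranges over a segment with direction $e_j-e_k$. The function $w_jw_kfe^{-H_\theta}$ vanishes at both endpoints, and integrating its derivative gives (2.1). Now take expectations, sum over $k\ne j$ and divide by $m$. Since $\sum_{k\neq j}(W_k-W_j)=m(1-W_j)$, this gives (2.2). ∎

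### Proof of Lemma 2

Unbiasedness follows from $\mathbb E[\prod_j(N_j)_{\nu_j}\mid W]=(D)_{|\nu|}(W/m)^\nu$. Combine this formula with

$$
(x)_i(x)_{i'}=\sum_{k\le\min\{i,i'\}}\binom ik\binom{i'}kk!\,(x)_{i+i'-k}
$$

and with $(D)_r\ge cD^r$ for $r\le\min\{4,D\}$. Writing $\nu\wedge\nu'$ for the entrywise minimum, we obtain

$$
0\le\mathbb E\big[\widehat{W^\nu}\,\widehat{W^{\nu'}}\big]\le C\gamma^8\lambda^{-|\nu\wedge\nu'|}.
$$

This proves the bound for monomials. The exponent equals four only if $\nu=\nu'$, so

$$
\mathbb E\hat f^2\le C\gamma^8\Big(\lambda^{-3}|f|_1^2+\lambda^{-4}\sum_{|\nu|=4}f_\nu^2\Big).
$$

In (2.3) we have $|f|_1\le C(1+\|\theta'\|)$. The quartic part is $-m^{-1}W_jW_lW^\top K'W$, and its squared coefficients sum to at most $2\|\theta'\|^2/m$. Finally, $1/m\le\lambda$. ∎

### Proof of Lemma 3

Under the uniform law $P_0$ we have $\mathbb E_0H_\theta\le\gamma_0m$. Jensen's inequality gives

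$$
P_\theta(H_\theta\ge xm)\le e^{-xm}/\mathbb E_0e^{-H_\theta}\le e^{-(x-\gamma_0)m}.
$$

As $\bar g\le2H_\theta/m+\gamma_0$, it follows that $\|\bar g_+\|_8\le C\gamma_0$. Taking $f=W_j^6$ in (2.2) gives $\mathbb E[W_j^7(g_j-\bar g)]\le7\,\mathbb EW_j^6$. Also $g_j\ge W_j/\gamma_0-\gamma_0$. By Hölder's inequality, $x=\|W_j\|_8$ satisfies $x^8/\gamma_0\le C\gamma_0x^7+7x^6$, which proves the claim. ∎

### Proof of Lemma 4

(a) Take $f=(W_j+\delta)^{-1/2}$ in (2.2). Since $|W_j\partial_jf|\le f/2$,

$$
\tfrac12\mathbb Ef\le\mathbb E\big[W_j^{1/2}(|g_j|+|\bar g|+1)\big]\lesssim1.
$$

Let $\delta\downarrow0$.

(b) By (a) and Cauchy–Schwarz, $\mathbb EY^{-1/4}\lesssim1$, so $P(Y\le u)\lesssim u^{1/4}$. Splitting on this event gives

$$
\mathbb Ef^2\lesssim u^{-1}\mathbb E[Yf^2]+u^{1/8}\|f\|_4^2.
$$

Choose $u=(\mathbb E[Yf^2]/\|f\|_4^2)^{8/9}$.

(c) Taking $f=\ell$ in (2.2) gives

$$
\ell_l\,\mathbb EW_l=\mathbb E[\ell S_l]+\frac1m\sum_{k\ge1}\ell_k\,\mathbb E[W_lW_k].
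$$

Here $\|S_l\|_2\lesssim1$. By Jensen's inequality and (a), $1/\mathbb EW_l\le(\mathbb EW_l^{-1/2})^2\lesssim1$.

(d) Sum (c) over the nonzero slopes and use $|\ell_0|\le\|\ell\|_2+\gamma\sum_{l\ge1}|\ell_l|$. This gives $|\ell|_1\lesssim\|\ell\|_2+|\ell|_1/m$, and the last term can be absorbed. Now apply (b), using $\|\ell\|_4\le\gamma|\ell|_1$. ∎

### Proof of Theorem 5

Adding a constant to all $\eta_j$ leaves $P_\theta$ unchanged. Call the resulting parameters *versions* of $\theta$. Suppose that a stage starts with $\|\theta^0-\theta\|\le R$ for some version, and that all its estimates meet their tolerance. We show that $\|\theta^+-\theta\|\le R/2$ for some version. Note that the tolerance is at most $\min\{\tau,\tau R\}$.

*Step 1.* The loss $\mathcal L$ is convex and quadratic, and it vanishes at the feasible point $\theta$. Its second-order term in a direction $\vartheta$ is at most $\gamma^3\|\vartheta\|^2/2$. The estimated derivative in that direction has error at most $\tau R\|\vartheta\|$. The feasible set has diameter $2R$. With $\alpha_i=2/(i+2)$, we therefore have

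$$
\mathcal L(\theta^{i+1})\le(1-\alpha_i)\mathcal L(\theta^i)+2\alpha_i\tau R^2+2\alpha_i^2\gamma^3R^2 .
$$

By induction, $\mathcal L(\theta^T)\le2\tau R^2+8\gamma^3R^2/(T+2)\lesssim\tau R^2$.

Let $r_j$ and $\bar r$ correspond to $\theta^T-\theta$, and let $\rho=m^{-1}\sum_jr_j$. Then $|r_j|_1,|\rho|_1\le2R$. By symmetry of the interaction matrices, every slope of $\rho$ is at most $2R/m$ in absolute value. Since $\|r_j-\bar r\|_4\lesssim R$, Lemma 4(b) and concavity give

$$
\|\rho-\bar r\|_2\le\frac1m\sum_j\|r_j-\bar r\|_2\lesssim\tau^{1/18}R. \tag{A.1}
$$

*Step 2.* On its feasible set, the objective in this step is within $5\tau R$ of $\max_l|\mathbb E[W_jW_l(r_j-\bar r-\ell)]|$. The function $\ell=r_j-\rho$ is feasible. Put $e_j=r_j-\rho-h_j$. Applying (A.1) twice gives

$$
\max_{l\ge0}|\mathbb E[W_jW_le_j]|\lesssim\tau^{1/18}R.
$$

As $|e_j|_1\le8R$, we get $\mathbb E[W_je_j^2]\lesssim\tau^{1/18}R^2$. Lemma 4(b) then gives $\|e_j\|_2\lesssim\tau^{1/324}R$. Since $g_j'=g_j+\rho+e_j$, Lemma 4(c) yields

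$$
\max_{j,k\ge1}|(g_j')_k-K_{jk}|\lesssim(\tau^{1/324}+1/m)R.
$$

Also $|e_j(\hat\mu)|\le\|e_j\|_2+8\tau R$. If the exponents in the choice of $\tau$ and in the condition on $m$ are large enough, these two quantities are at most $R/(16d\gamma)$ and $R/8$, respectively.

*Step 3.* It follows that the support of $K^+$ lies in that of $K$, and that each row of $K^+-K$ has $\ell_1$-norm at most $R/(8\gamma)$. Moreover,

$$
\eta_j^+-\{\eta_j-\rho(\hat\mu)\}=((K^+-K)\hat\mu)_j-e_j(\hat\mu).
$$

Since $|\hat\mu_k|\le2\gamma$, the right side is at most $3R/8$ in absolute value. So $\theta^+$ is within $R/2$ of the version shifted by $\rho(\hat\mu)$.

*Sample size.* Each shift is at most $4\gamma R$, so the shifts sum to at most $8\gamma^2$. Thus $\|\theta^i\|\lesssim1$ as long as all earlier estimates have met their tolerance. Each batch is independent of the current iterate. By Lemma 2 and a union bound, batches of size $(d\gamma)^CR^{-2}\lambda^{-3}\log(m/\kappa)$ make the total failure probability at most $1/m$. A stage uses $T+1$ batches, and the sum of $R^{-2}$ over the stages is $O(\kappa^{-2})$. ∎

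### Proof of Theorem 6

**(a)** Put $\Delta=\check K-K$, $\delta=\check\eta-\eta$ and $r_j=g_j^{\check\theta-\theta}$. Let $\bar\delta$ be the average of the $\delta_j$, and set

$$
\mathcal D^2=\|\Delta\|_F^2+\sum_j(\delta_j-\bar\delta)^2,\qquad \mathrm{KL}=\mathrm{KL}(P_\theta\,\|\,P_{\check\theta}).
$$

*Upper bound on KL.* By Lemma 2, with probability at least $1-1/m$ all moments in (4.1) have error at most $t$, where $t\lesssim\sqrt{\log m/(n\lambda^2)}$. The population objective at $\check\theta$ exceeds its value at $\theta$ by exactly KL. Since the entries of $\hat\mu-\mu$ sum to zero,

$$
\mathrm{KL}\le t\Big(\sum_{j,k}|\Delta_{jk}|+\min_{x}\sum_j|\delta_j-x|\Big)\le Ct\sqrt{sd}\,\mathcal D. \tag{A.2}
$$

For the last step, take $x=\bar\delta$ if $4s>m$. Otherwise take $x=0$. In that case $\delta$ has at most $2s\le m/2$ nonzero entries, so $\sum_j\delta_j^2\le2\sum_j(\delta_j-\bar\delta)^2$.

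*One pair.* Let $\mathrm{KL}_{jk}$ be the $P_\theta$-expected divergence between the two conditional laws of $(W_j,W_k)$ given $W_{-\{j,k\}}$. Put $\ell=r_j-r_k$ and

$$
\phi=W_jW_k\ell\,(g_j^{\check\theta}-g_k^{\check\theta})-(\partial_j-\partial_k)(W_jW_k\ell).
$$

By (2.1), $\phi$ has conditional mean zero under $P_{\check\theta}$, and $\mathbb E\phi=\mathbb E[W_jW_k\ell^2]$.

In $\phi$, replace each coefficient by its absolute value, and replace both $W_j$ and $W_k$ by $W_j+W_k$. This gives a bound $\Phi\ge|\phi|$ that depends only on $W_{-\{j,k\}}$ and satisfies $\|\Phi\|_2\lesssim|\ell|_1$. Pinsker's inequality, applied conditionally, and Cauchy–Schwarz give

$$
\mathbb E[W_jW_k\ell^2]\le\|\Phi\|_2\sqrt{2\,\mathrm{KL}_{jk}}.
$$

By Lemma 4(d), $|r_j-r_k|_1^2\lesssim\mathrm{KL}_{jk}$.

*Many pairs.* Consider disjoint pairs such that no edge of either model joins two different pairs. Condition on the sum within each pair and on all remaining coordinates. The pairs are then independent under both models, with the conditional laws just considered. By the chain rule, the sum of their $\mathrm{KL}_{jk}$ is at most KL.

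In any matching, a pair is joined to at most $4d$ others. So the matching splits into $4d+1$ families of the above kind. A uniformly random matching with $\lfloor m/2\rfloor$ pairs contains each given pair with probability at least $1/m$. Therefore

$$
\sum_{j\ge1,\,l\ge0}\Big((r_j)_l-\frac1m\sum_k(r_k)_l\Big)^2\le\frac1m\sum_{j<k}|r_j-r_k|_1^2\lesssim\mathrm{KL}.
$$

Each column of $\Delta$ has at most $2d\le m/2$ nonzero entries, so the left side is at least $\mathcal D^2/2$. Together with (A.2), this gives $\mathcal D\lesssim t\sqrt s$.

**(b)** Let $P_0$ be the uniform law. For $j<k$, let

$$
dP_{jk}\propto\exp\{-\kappa W_jW_k+h(W_j+W_k)\}\,dP_0.
$$

For large $m$, the $P_0$-density of $(W_j,W_k)$ is at most $e^{-0.9(w_j+w_k)}$, and $\mathrm{Var}_0(W_j+W_k)\ge1$. For $|h|\le1/4$,

$$
\mathbb E_0\big[(W_j+W_k-2)e^{-\kappa W_jW_k+h(W_j+W_k)}\big]=h\,\mathrm{Var}_0(W_j+W_k)+O(\kappa+h^2).
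$$

For small $\kappa$, this vanishes at some $h=O(\kappa)$, which we choose. By symmetry, every coordinate then has mean one under $P_{jk}$. Thus $\phi=dP_{jk}/dP_0-1$ is orthogonal in $L^2(P_0)$ to all affine functions, and $\mathbb E_0\phi^2\le C\kappa^2$. By Cauchy–Schwarz the eighth moments are bounded, so these models belong to the class.

The $\chi^2$-divergence between the laws of $N$ under $P_{jk}$ and $P_0$ equals $\langle\phi,\mathcal T\phi\rangle$, where $\mathcal T\phi=\mathbb E_0[\mathbb E_0(\phi\mid N)\mid W]$. The spectrum of this operator is classical (see Khare and Zhou, 2009). By Dirichlet conjugacy, for $|\nu|=r$,

$$
\mathcal TW^\nu=\frac{(D)_r}{(m+D)(m+D+1)\cdots(m+D+r-1)}\,W^\nu+\text{terms of lower degree}.
$$

As $\mathcal T$ is self-adjoint, the orthogonal polynomials of degree $r$ are eigenfunctions, with eigenvalue at most $\lambda^r$. Polynomials are dense in $L^2(P_0)$, so $\chi^2\le C\lambda^2\kappa^2$. By Fano's inequality, the maximal error probability is at least $1-(Cn\lambda^2\kappa^2+\log2)/\log\binom m2$. ∎

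### Proof of Theorem 7

Put $p=1/a\ge1$. In this proof, constants may depend on $a$. We use two classical results.

- *Motzkin and Straus (1965).* If a graph has adjacency matrix $A$ and independence number $\iota$, then $v^\top(I+A)v\ge(\mathbf 1^\top v)^2/\iota$ for all $v\succeq0$.
- *Poincaré–Miranda (see Kulpa, 1997).* A continuous map from a box in $\mathbb R^r$ to $\mathbb R^r$ has a zero if, for every $i$, its $i$th component is positive on one of the two $i$th faces and negative on the other.

**Step 1: The models.** Take a 3-CNF formula with $k-2$ clauses, where $k$ is large. As in Karp (1972), form a graph with one vertex for each occurrence of a literal. Join two occurrences if they share a clause or contradict each other. Add two isolated vertices, labeled 1 and 2. The graph has $L=3k-4$ vertices and adjacency matrix $A$. Its independence number is $k$ if the formula is satisfiable, and at most $k-1$ otherwise.

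Set

$$
B=L^{\lceil2p\rceil+4},\qquad U=LB,\qquad\beta=U^8,\qquad\delta=e^{-U}.
$$

Let $m$ be a fixed power of $L$ with $m^\epsilon\ge\beta^{7p}$. Then $n$, $1/\kappa$ and $1/\lambda$ are at most polynomial in $L$, while $\delta$ is smaller than every inverse power of $L$.

Call the parts $1,\dots,L+1$ the *block*. Write $v_j=W_j^a$ for $j\le L$, $u=W_{L+1}^a$, $y=\sum_jv_j$ and $x=u+y$. For $t\in[t_*,2]$, where $t_*=1-1/(4k)$, define

$$
F_t=\tfrac12u^2-tu+2uy+\tfrac k2v^\top(I+A)v-y .
$$

For a quadratic polynomial $q(u,v)$ with $|q|_1\le B$, let $P_{t,q}$ be the model (1.1) with

$$
H=\beta F_t+2B\sum_{\substack{j<l\le L\\ (j,l)\ne(1,2)}}v_jv_l+q . \tag{A.3}
$$

Its parameters vanish outside the block, and $\|\theta\|\le C\beta L^2\le m^\epsilon$. Every off-diagonal entry of $K$ in the block is at least one, except possibly $K_{12}$. That entry is the coefficient of $v_1v_2$ in $q$.

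The density of $(u,v)$ is proportional to

$$
e^{-H}\Big(u\prod_jv_j\Big)^{p-1}\Big(1-\frac\omega m\Big)_+^{m-L-2},\qquad\omega=\sum_{j\le L+1}W_j\le x^p. \tag{A.4}
$$

The other parts, rescaled to sum to one, are uniformly distributed and independent of the block.

**Step 2: The two modes.** Put $z=\sqrt\beta(u-t)$ and $V_j=\beta(2t-1)v_j$. Define the disjoint sets

$$
\mathcal E_t=\Big\{|z|\le U,\ \sum_jV_j\le U^2\Big\},\qquad
\mathcal H=\Big\{x\le8,\ y\ge\tfrac14,\ \min(v_1,v_2)\ge\tfrac1{8k}\Big\},
$$

and let $\mathcal N_t$ be the complement of their union. We claim that, uniformly in $t$ and $q$,

$$
\begin{aligned}
&\mathbb E_{t,q}\big[(1+x)^{8p};\,\mathcal N_t\big]\le\delta,\\
&P_{t,q}(\mathcal H)\le\delta\quad\text{if the formula is unsatisfiable or } t=2,\\
&P_{t,q}(\mathcal E_t)\le\delta\quad\text{if the formula is satisfiable and } t=t_*.
\end{aligned}\tag{A.5}
$$

Let $F^*=-t^2/2$ in the unsatisfiable case and $F^*=-\max(t,1)^2/2$ in the satisfiable case. The function $F_t$ takes this value either at $(u,v)=(t,0)$, or at $u=0$ with $v$ equal to $1/k$ times the indicator of an independent set of size $k$. Integrate (A.4) over the cube $[\beta^{-2},2\beta^{-2}]^{L+1}$ translated by that point. This shows that its total mass is at least

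$$
\exp(-\beta F^*-CB-CL\log L)\ge e^{-\beta F^*-U}.
$$

We also have $|H-\beta F_t|\le3B(1+x)^2$ and $(u\prod_jv_j)^{p-1}\le e^{px}$. Hence, wherever

$$
\beta(F_t-F^*)\ge cU^2(1+x)^2, \tag{A.6}
$$

the normalized density times $(1+x)^{8p}$ is at most $\delta e^{-x}$, whose integral over the orthant is $\delta$. It remains to check (A.6) on the sets in (A.5). Throughout, Motzkin–Straus gives $k\,v^\top(I+A)v\ge y^2$.

(i) If $x>8$, then $F_t\ge x^2/2-2x\ge x^2/4$. In the remaining cases we may assume $x\le8$.

(ii) If $y\le1/4$, then $2t-1\ge7/8$ gives

$$
F_t+\tfrac{t^2}2\ge\tfrac12(u-t+2y)^2+(2t-1)y-\tfrac32y^2\ge\tfrac18(u-t)^2+\tfrac14y .
$$

Outside $\mathcal E_t$, the right side is at least $U^2/(12\beta)$. In the satisfiable case with $t=t_*$, we also get $F_t\ge-t_*^2/2\ge F^*+1/(8k)$ on $\mathcal E_t$.

(iii) Let $y\ge1/4$. Put $\sigma=\sqrt{k/(k-1)}$ in the unsatisfiable case and $\sigma=1$ otherwise. Then

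$$
F_t\ge\tfrac12(u+\sigma y)^2-t(u+\sigma y)+(t\sigma-1)y\ge-\tfrac{t^2}2+(t\sigma-1)y .
$$

If the formula is unsatisfiable or $t=2$, then $t\sigma-1\ge1/(5k)$.

(iv) Let the formula be satisfiable, $y\ge1/4$, and $v_j<1/(8k)$ for some $j\in\{1,2\}$. Since $j$ is isolated,

$$
v^\top(I+A)v\ge v_j^2+\frac{(y-v_j)^2}{k-1}\ge\frac{y^2}k+\Big(v_j-\frac yk\Big)^2 .
$$

Thus $F_t\ge x^2/2-\max(t,1)\,x+1/(128k)\ge F^*+1/(128k)$.

Since $\beta/k\ge U^2$, these cases prove (A.5).

By (A.5), the block coordinates have bounded eighth moments. Every other coordinate is at most $m$ times a $\mathrm{Beta}(1,m-L-2)$ variable. So $P_{t,q}$ lies in the class of the theorem whenever $K_{12}=0$ or $K_{12}\ge\kappa$.

**Step 3: The visible mode.** Let $Q_{t,q}=P_{t,q}(\cdot\mid\mathcal E_t)$ and $Q_t=Q_{t,0}$. Let $\Pi$ be the law under which $z\sim N(0,1)$ and $V_j\sim\mathrm{Gamma}(p,1)$ are independent. We have

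$$
\beta F_t=-\frac{\beta t^2}2+\frac{z^2}2+\sum_jV_j+2\beta(u-t)y+\frac{\beta k}2v^\top(I+A)v .
$$

On $\mathcal E_t$, $|u-t|\le U^{-3}$ and $y\le2U^{-6}$, so the last two terms are $O(1/U)$. The functions $H-\beta F_t$, $\log u$ and $(m-L-2)\log(1-\omega/m)$ also vary by $O(1/U)$ there. Chernoff bounds give

$$
\Pi\Big(|z|>U/2\ \text{ or }\ \sum_jV_j>U^2/2\Big)\le\delta. \tag{A.7}
$$

Therefore

$$
\frac{dQ_{t,q}}{d\Pi}=1+O(1/U)\quad\text{on }\mathcal E_t. \tag{A.8}
$$

This ratio is explicit up to normalization. So rejection sampling from $\Pi$ simulates counts from $Q_t$, to total variation error $\delta$, in polynomial time. No knowledge of satisfiability is needed.

Next let $|t-t'|\le1/\beta$. By (A.7) and (A.8), both $Q_t$ and $Q_{t'}$ give mass $1-O(\delta)$ to $\mathcal E_t\cap\mathcal E_{t'}$. On this set, their density ratio is proportional to $e^{\beta(t-t')u}$. Hence

$$
\mathrm{TV}(Q_t,Q_{t'})\le C(\beta|t-t'|+\delta). \tag{A.9}
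$$

**Step 4: Matching two moments.** Suppose the formula is satisfiable. We find $t$ and $q$ such that

- $K_{12}\ge\kappa$;
- $P_{t,q}$ and $Q_t$ have the same moments of order at most two in $W_1,\dots,W_{L+1}$;
- $\mathrm{TV}(P_{t,q},Q_t)\le\kappa$.

Let $V\sim\mathrm{Gamma}(p,1)$ and $G_0(V)=(V^p-\mathbb EV^p)/\mathrm{Cov}(V^p,V)$. A nonzero function in the span of $1,V^p,V^{2p}$ changes sign at most twice on $(0,\infty)$. It therefore cannot be orthogonal to all quadratic polynomials in $V$. So this span contains centered functions $G_1,G_2$ with $\mathrm{Cov}(G_i,V^{i'})=\mathbb 1_{i=i'}$ for $i,i'\in\{1,2\}$.

Put $\zeta=\sqrt\beta\,(u^p-t^p)/(pt^{p-1})$. Consider the following pairs of functions, of which there are at most $L^2$.

| $\phi_i$ | $\psi_i$ |
|---|---|
| $z$ | $\zeta$ |
| $z^2/2$ | $\zeta^2$ |
| $V_j$ | $G_1(V_j)$ |
| $V_j^2$ | $G_2(V_j)$ |
| $z(V_j-p)$ | $\zeta\,G_0(V_j)$ |
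| $(V_j-p)(V_l-p)$, $j<l$ | $G_0(V_j)G_0(V_l)$ |

We write $i=12$ for the last row with $(j,l)=(1,2)$. Each $\phi_i$ is a polynomial of degree at most two in $(u,v)$, with $|\phi_i|_1\le C\beta^2$. Together with the constants, the $\psi_i$ span the polynomials of degree at most two in $W_1,\dots,W_{L+1}$.

If $\zeta$ is replaced by $z$, then $\mathrm{Cov}_\Pi(\psi_i,\phi_{i'})=\mathbb 1_{i=i'}$. On $\mathcal E_t$ we have $\zeta=z+O(U^{-2})$. So (A.7) and (A.8) give

$$
\mathrm{Cov}_{Q_{t,q}}(\psi_i,\phi_{i'})=\mathbb 1_{i=i'}+O(1/U). \tag{A.10}
$$

Let $R=L^{2p+1}\kappa/\beta^2$, and take $q=\sum_i\xi_i\phi_i$ with $|\xi_i|\le R$. Then $|q|_1\le CL^{2p+3}\le B$. Put $\tilde\psi_i=\psi_i-\mathbb E_{Q_t}\psi_i$. Integrating (A.10) along the segment from $0$ to $q$ yields

$$
\mathbb E_{Q_{t,q}}\tilde\psi_i=-\xi_i+O(L^2R/U).
$$

We have $|\mathbb E_{Q_t}\psi_i|\le C$ and $|\tilde\psi_i|\le C\beta^{2p}(1+x)^{2p}$. On $\mathcal H$, $V_1,V_2\ge c\beta/L$. Hence the conditional means $h_i=\mathbb E_{t,q}[\tilde\psi_i\mid\mathcal H]$ satisfy, for some constant $C_1\ge1$,

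$$
|h_i|\le C_1\beta^{2p},\qquad h_{12}\ge c(\beta/L)^{2p}.
$$

Set $\rho=R/(4C_1\beta^{2p})$, and define continuous functions of $(t,\xi)$ by

$$
\begin{aligned}
f_0&=P_{t,q}(\mathcal H)-\rho,\\
f_i&=\{1-\rho-P_{t,q}(\mathcal N_t)\}\,\mathbb E_{Q_{t,q}}\tilde\psi_i+\rho h_i+\mathbb E_{t,q}[\tilde\psi_i;\mathcal N_t].
\end{aligned}
$$

By (A.5), $f_0>0$ at $t=t_*$ and $f_0<0$ at $t=2$. The preceding bounds give

$$
f_i=-\xi_i+\rho h_i+O(RL^{-2p-1}),\qquad|\rho h_i|\le R/4. \tag{A.11}
$$

So $f_i<0$ when $\xi_i=R$, and $f_i>0$ when $\xi_i=-R$. By the Poincaré–Miranda theorem, all these functions vanish at some point $(t^\circ,\xi)$. Write $P=P_{t^\circ,q}$ and $Q=Q_{t^\circ}$.

Since $P(\mathcal H)=\rho$, we have $f_i=\mathbb E_P\tilde\psi_i$ at this point. So the moments match. By (A.11), $\xi_{12}\ge cRL^{-2p}$, and therefore

$$
K_{12}=\beta^2(2t^\circ-1)^2\xi_{12}\ge cL\kappa\ge\kappa.
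$$

Finally, $|q|\le CL^2RU^4$ on $\mathcal E_{t^\circ}$. Hence $\mathrm{TV}(P,Q)\le\rho+\delta+CL^2RU^4\le\kappa$.

**Step 5: The counts do not separate $P$ from $Q$.** Let $\tilde P=P(\cdot\mid x\le8)$ and $\omega_0=8^p$. By (A.5), $\mathrm{TV}(P,\tilde P)\le\delta$. Under $\tilde P$ and $Q$ we have $\omega\le\omega_0$. Given the block counts, the other counts have the same distribution under both laws. It therefore suffices to compare the block counts.

A block count vector $\nu$ with $|\nu|=r\le D$ has conditional probability

$$
\pi_\nu(W)=b_\nu W^\nu(1-\omega/m)^{D-r},\qquad b_\nu=\frac{(D)_r}{m^r\nu!}\le\frac{\lambda^r}{\nu!}.
$$

By (A.8), all block coordinates exceed $\beta^{-2p}$ with $Q$-probability at least $1/2$. Thus $\mathbb E_Q\pi_\nu\ge cb_\nu\beta^{-2pr}$. We also claim that

$$
|\mathbb E_{\tilde P}\pi_\nu-\mathbb E_Q\pi_\nu|\le Cb_\nu\,\omega_0^r\,\kappa\,\lambda^{(3-r)_+}. \tag{A.12}
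$$

For $r\ge3$, this follows from $\mathrm{TV}(\tilde P,Q)\le2\kappa$. For $r\le2$, expand $(1-\omega/m)^{D-r}$ in $\omega$ to order $2-r$. Its $i$th derivative is at most $\lambda^i$ in absolute value, so the remainder contributes at most the right side of (A.12). The Taylor polynomial times $W^\nu$ has degree at most two, so its means under $P$ and $Q$ agree. By (A.5), passing from $P$ to $\tilde P$ changes that mean by $O(\delta)=O(\kappa\lambda^3)$. This proves (A.12).

Now $\sum_{|\nu|=r}b_\nu\le\{(L+1)\lambda\}^r/r!$ and $L\beta^{2p}\lambda\le1$. The $\chi^2$-divergence between the two laws of one count vector is therefore at most

$$
C\kappa^2\sum_{r\ge0}\frac{\{\omega_0^2(L+1)\beta^{2p}\lambda\}^r}{r!}\,\lambda^{2(3-r)_+}\le C\kappa^2L^3\beta^{6p}\lambda^3 .
$$

By Pinsker's inequality, the laws of $n$ count vectors under $P$ and $Q$ are at total variation distance at most

$$
n\delta+C\big(n\kappa^2\lambda^3L^3\beta^{6p}\big)^{1/2}\le n\delta+C(L^3/\beta)^{1/2}=o(1).
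$$

If $D=2$, every $\pi_\nu$ is a polynomial of degree at most two. The count laws under $P$ and $Q$ then coincide, whatever the value of $n$.

**Step 6: The reduction.** Take a grid of mesh $1/(nL\beta)$ in $[t_*,2]$. At each grid point $t$, run the algorithm on $L$ independent data sets, each consisting of $n$ count vectors simulated from $Q_t$. Declare the formula satisfiable if, at some grid point, a majority of the runs report the edge $\{1,2\}$. This takes time polynomial in $L$.

If the formula is unsatisfiable, then $\mathrm{TV}(Q_t,P_{t,0})\le2\delta$ for every $t$, by (A.5). The model $P_{t,0}$ lies in the class and has $K_{12}=0$. So each run reports the edge with probability at most $1/3+o(1)$.

If the formula is satisfiable, take the grid point nearest to $t^\circ$. By (A.9) and Step 5, the simulated data are within $o(1)$ in total variation of data from $P$. This model lies in the class and has $K_{12}\ge\kappa$. So each run reports the edge with probability at least $2/3-o(1)$.

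By Hoeffding's inequality and a union bound over the grid, the decision is correct with probability tending to one. Hence NP ⊆ BPP, which implies NP = RP (Ko, 1982). ∎
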